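# Global stress regularity of convex variational problems on smooth domains: the exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stress fields of convex, not necessarily strictly convex, variational problems with smooth data on smooth domains. The energy density has growth $p\ge 2$ and satisfies the monotonicity inequality of Carstensen and Müller with the natural exponents. Each boundary component carries either a Dirichlet or a Neumann condition. Knees asked whether the interior $W^{1,p'}$ regularity of the stress extends to the boundary. We prove that it does for scalar Dirichlet problems. For systems we prove that the stress lies in the Nikolskii space $\mathcal N^{3/4,p'}(\Omega)$. For $p=2$ and Dirichlet conditions, the exponent $3/4$ is optimal on every smooth domain if the number of unknowns is not restricted. Thus the answer for systems is negative. We also show by an explicit example that the stress of the perfectly plastic Hencky model need not belong to $W^{1,2}$ on a smooth convex domain.

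**Keywords** Global stress regularity · Degenerate convex variational problem · Boundary layer · Difference quotient technique · Hencky plasticity

**Mathematics Subject Classification** 35J70 · 35B65 · 49N60 · 74G40 · 74C05

## 1 Introduction

We ask how much the stress of a convex variational problem gains from the smoothness of the boundary. Let $\Omega\subset\mathbb R^d$, $d\geq 2$, be a bounded smooth domain, and let $u:\Omega\to\mathbb R^m$ minimize

$$I(v)=\int_\Omega W(\nabla v)-f\cdot v\,dX-\int_{\Gamma_N}\ell\cdot v\,dS\qquad\text{subject to } v=g \text{ on }\Gamma_D. \tag{1.1}$$

The stress is $\sigma=DW(\nabla u)$. We assume that $W$ has growth $p\ge2$ and that

$$|DW(A)-DW(B)|^2\le c\,(1+|A|+|B|)^{p-2}\,(DW(A)-DW(B)):(A-B). \tag{1.2}$$

For $p=2$ this says exactly that $W$ is convex with Lipschitz gradient. No ellipticity is required, so convexified multi-well energies are allowed. Minimizers may then be nonunique and irregular, but the stress is unique.

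Carstensen and Müller [10] proved that $\sigma\in W^{1,p'}_{\rm loc}(\Omega)$. They reached a smooth boundary for scalar problems with $p=2$ and radial $W$. Knees [14], building on Ebmeyer and Frehse [12] and Savaré [18], obtained $\sigma\in\mathcal N^{1/2,p'}(\Omega)$ on a class of Lipschitz domains. Her assumption is a convexity inequality which is equivalent to (1.2) for $p=2$. She left open whether the result of [10] holds up to a smooth boundary for general $W$ [14, Sect. 2.4].

Later global results with a full derivative use further structure. They concern radial densities [11, 13], functions of a norm with bounded ellipticity ratio [3], or systems of $p$- and Orlicz structure in the symmetric gradient [5, 7]. Several of them admit much rougher data and domains than we do, but none covers general densities with flat directions.

We answer the question of Knees. The data are smooth, and the type of boundary condition is constant on each component of $\partial\Omega$.

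* For every $m$ we have $\sigma\in\mathcal N^{3/4,p'}(\Omega)$ (Theorem 2.1).
* For $m=1$ and Dirichlet conditions we have $\sigma\in W^{1,p'}(\Omega)$ (Theorem 2.2).
* For every smooth $\Omega$ and every $\theta\in(3/4,1)$ there is a vectorial Dirichlet problem with $p=2$, $f=0$ and polynomial $g$ for which $\sigma\notin\mathcal N^{\theta,2}(\Omega)$ (Theorem 3.1).

Hence $3/4$ is the exact order of differentiability for Dirichlet problems of quadratic growth, even on a ball. The number $m$ in Theorem 3.1 grows as $\theta\downarrow3/4$, while $m=4d+5$ already excludes $W^{1,2}$. We do not determine the best exponent for a fixed $m\ge2$, for systems with $p>2$, or for Neumann conditions.

The proof of Theorem 2.1 starts from tangential differences and uses the equilibrium equation to control the normal stress. This strategy gives fractional normal derivatives in plasticity with hardening [9]. We combine it with a Rellich identity, which shows that the energy cannot concentrate at the boundary.

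The main work is Theorem 3.1. As in Šverák and Yan [20], we first prescribe $u$ and $\sigma$ and find $W$ afterwards. Here the singularity is built from nested oscillating boundary layers. A layer in which the stress has amplitude $\sqrt G$ is by itself incompatible with convexity of $W$. It becomes compatible inside a thicker layer, and it can then support a thinner one. The thicknesses obey $h_{n+1}=G\sqrt{h_n}$ and approach $G^2$. The stress therefore varies by almost $h^{1/4}$ across a layer of thickness $h$, which corresponds to the exponent $3/4$.

Section 2 contains the regularity theorems and Sect. 3 the counterexample. In Sect. 4 we treat some nonconvex problems and a second question recorded in [14], which concerns perfect plasticity. The boundary layers are constructed in the appendix.

## 2 Regularity in the convex case

### 2.1 Notation

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with $C^\infty$ boundary. The boundary is the disjoint union of $\Gamma_D$ and $\Gamma_N$, each a possibly empty union of components. We write $p'=p/(p-1)$ and
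$$V=\{v\in W^{1,p}(\Omega,\mathbb R^m):v|_{\Gamma_D}=0\}.$$

Let $\rho=\operatorname{dist}(\cdot,\partial\Omega)$ and $S_h=\{X\in\Omega:\rho<h\}$. We fix a small $h_*>0$ and a field $\nu\in C^\infty(\overline\Omega,\mathbb R^d)$ with $\nu=\nabla\rho$ on $S_{h_*}$.

Put $\triangle_z a=a(\cdot+z)-a$. For $0<\theta<1$, the Nikolskii space $\mathcal N^{\theta,q}(\Omega)$ consists of all $a\in L^q(\Omega)$ with
$$\sup_{z\neq0}|z|^{-\theta}\|\triangle_za\|_{L^q(\{\rho>|z|\})}<\infty .$$
For $0<\theta'<\theta$ one has $W^{\theta,q}\subset\mathcal N^{\theta,q}\subset W^{\theta',q}$, see [14, Lemma 2.1].

### 2.2 The convex minimization problem

We assume that $f,g\in C^\infty(\overline\Omega,\mathbb R^m)$ and $\ell\in C^\infty(\Gamma_N,\mathbb R^m)$. The hypotheses on the density are the following.

**H1** $W\in C^1(\mathbb R^{m\times d})$.

**H2** There are $p\geq2$ and $c_0,c_1>0$ such that for all $A$
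$$c_0|A|^p-c_1\le W(A)\le c_1(1+|A|^p),\qquad |DW(A)|\le c_1(1+|A|^{p-1}).$$

**H3** Inequality (1.2) holds for all $A,B$.

By **H3**, $W$ is convex. Since $\frac1{p'}=\frac12+\frac{p-2}{2p}$, Hölder's inequality gives for $A,B\in L^p(E)$

$$\|DW(A)-DW(B)\|_{L^{p'}(E)}^2\le c\,\big\|1+|A|+|B|\big\|_{L^p(E)}^{p-2}\int_E(DW(A)-DW(B)):(A-B). \tag{2.1}$$

For the rest of this section, **H1**–**H3** hold and $u\in g+V$ minimizes (1.1). Let $Z\in C^\infty(\overline\Omega)$ be the gradient of a solution of the Poisson problem with source $f$, Neumann datum $\ell$ and zero Dirichlet datum. If $\Gamma_D=\emptyset$, the existence of $u$ implies the solvability condition. The Euler–Lagrange equation becomes

$$\int_\Omega(\sigma-Z):\nabla\varphi=0\qquad\text{for all }\varphi\in V. \tag{2.2}$$

### 2.3 Estimates near the boundary

**Lemma 2.1** *Let $\xi\in C^\infty(\overline\Omega,\mathbb R^d)$ be tangent to $\partial\Omega$. Then $\partial_\xi\sigma\in L^{p'}(\Omega)$. Moreover, there is $c$ such that for all open $E\subset\Omega$*
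$$\|\partial_\xi\sigma\|_{L^{p'}(E)}\le c\,\big\|1+|\nabla u|\big\|_{L^p(E)}^{(p-2)/2}.$$

*Proof* Let $\Phi_t$ be the flow of $\xi$, and write $\triangle a=a\circ\Phi_t-a$ for small $t>0$. Put
$$v=u-g,\qquad \tau=\sigma-Z,\qquad \tau_t=(\tau\circ\Phi_t)\operatorname{cof}\nabla\Phi_t .$$
Composition with $\Phi_t$ maps $V$ onto itself. By (2.2) and a change of variables, $\tau_t$ also annihilates gradients of elements of $V$. Hence

$$0=\int_\Omega(\tau_t-\tau):\nabla\triangle v=\int_\Omega(\triangle\sigma+a_t):(\triangle\nabla u+b_t), \tag{2.3}$$

where
$$a_t=-\triangle Z+(\tau\circ\Phi_t)(\operatorname{cof}\nabla\Phi_t-\mathrm{Id}),\qquad b_t=-\triangle\nabla g+(\nabla v\circ\Phi_t)(\nabla\Phi_t-\mathrm{Id}).$$
The smooth factors are $O(t)$ in $C^1$. Therefore
$$\|a_t\|_{p'}+\|b_t\|_p\le ct,\qquad\|\triangle a_t\|_{p'}\le ct\,(\|\triangle\sigma\|_{p'}+t).$$
Another change of variables gives
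$$\int_\Omega a_t:\triangle\nabla u=\int_\Omega (a_t:\nabla u)(\det\nabla\Phi_{-t}-1)-\int_\Omega\triangle a_t:(\nabla u\circ\Phi_t).$$
Thus (2.1) and (2.3) imply
$$\|\triangle\sigma\|_{p'}^2\le c\int_\Omega\triangle\sigma:\triangle\nabla u\le ct\,(\|\triangle\sigma\|_{p'}+t).$$
It follows that $\int_\Omega\triangle\sigma:\triangle\nabla u\le ct^2$. The integrand is nonnegative. We apply (2.1) on $E$, divide by $t^2$ and let $t\to0$. □

**Lemma 2.2** *We have $\sigma\nu\in W^{1,p'}(\Omega)$. For $0<h<h_*$,*

$$\int_{S_h}|\nabla u|^p\le ch,\qquad \|\sigma\|_{L^{p'}(S_h)}+\|\nabla(\sigma\nu)\|_{L^{p'}(S_h)}\le ch^{\frac12-\frac1p}. \tag{2.4}$$

*Proof* Lemma 2.1 with compactly supported fields gives $\sigma\in W^{1,p'}_{\rm loc}(\Omega)$. The fields $\xi_j=e_j-\nu_j\nu$ are tangent to $\partial\Omega$, and
$$\partial_j\sigma=\partial_{\xi_j}\sigma+\nu_j\partial_\nu\sigma,\qquad -f=\operatorname{div}\sigma=\sum_j(\partial_{\xi_j}\sigma)e_j+(\partial_\nu\sigma)\nu.$$
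Consequently

$$|\nabla(\sigma\nu)|\le c\Big(1+|\sigma|+\sum_j|\partial_{\xi_j}\sigma|\Big). \tag{2.5}$$

So $\sigma\nu\in W^{1,p'}(\Omega)$. The trace theorem on the surfaces $\{\rho=t\}$ now yields $\int_{S_h}|\sigma\nu|^{p'}\le ch$.

Let $\xi$ be Lipschitz and vanish on $\partial\Omega$. Differentiating $I(u\circ(\mathrm{id}+t\xi)^{-1})$ at $t=0$, which **H2** permits, we obtain
$$\int_\Omega W(\nabla u)\operatorname{div}\xi-\sigma:(\nabla u\nabla\xi)+f\cdot(\nabla u\,\xi)=0 .$$
For $\xi=\min\{1,\rho/h\}\nu$ we have $\nabla\xi=h^{-1}1_{S_h}\nu\otimes\nu+O(1)$. Hence

$$\frac1h\int_{S_h}W(\nabla u)\le c+\frac1h\int_{S_h}|\sigma\nu||\nabla u|\le c+c\Big(\frac1h\int_{S_h}|\nabla u|^p\Big)^{1/p}. \tag{2.6}$$

The lower bound on $W$ gives the first estimate in (2.4). The second follows from the first, together with (2.5), Lemma 2.1 and **H2**. □

### 2.4 Stress regularity in the vectorial case

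**Theorem 2.1** *Let the domain and data be as in Sects. 2.1 and 2.2, let $m\ge1$, and assume* **H1**–**H3**. *Then the stress of a minimizer of (1.1) satisfies*
$$\sigma\in\mathcal N^{\frac34,p'}(\Omega).$$
*In particular, $\sigma\in W^{\theta,p'}(\Omega)$ for every $\theta<\frac34$.*

*Proof* Let $h=|z|<h_*/3$, $\eta=\min\{1,(\rho/h-1)_+\}$ and $E=\{h<\rho<2h\}$. On $\{\rho>h\}$ we test the equation $-\operatorname{div}\triangle_z\sigma=\triangle_zf$ with $\eta\triangle_zu$. This gives

$$\int\eta\,\triangle_z\sigma:\triangle_z\nabla u=\int\eta\,\triangle_zf\cdot\triangle_zu-\frac1h\int_E(\triangle_z\sigma)\nu\cdot\triangle_zu. \tag{2.7}$$

The first term on the right is $O(h^2)$. For $X\in E$, the segment from $X$ to $X+z$ lies in $S_{3h}$. Also,
$$(\triangle_z\sigma)\nu=\triangle_z(\sigma\nu)-\sigma(\cdot+z)\triangle_z\nu .$$
Therefore (2.4) implies
$$\|\triangle_zu\|_{L^p(E)}\le ch^{1+\frac1p},\qquad\|(\triangle_z\sigma)\nu\|_{L^{p'}(E)}\le ch^{\frac32-\frac1p}.$$
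The right side of (2.7) is thus at most $ch^{3/2}$. By (2.1),

$$\|\triangle_z\sigma\|_{L^{p'}(\{\rho>2|z|\})}\le c|z|^{3/4}. \tag{2.8}$$

If only $\rho(X)>|z|$, the points $X_j=X+(1-2^{-j})z$, $j\geq 0$, satisfy $\rho(X_j)>2|X_{j+1}-X_j|$. We apply (2.8) to the increments $2^{-j-1}z$ and sum over $j$. Since translations are continuous in $L^{p'}$, this gives the same bound on $\{\rho>|z|\}$. □

*Remark 1* Suppose that $\Gamma_N=\emptyset$. Then Theorem 2.1 also holds for energies $W(\varepsilon(u))$, where $\varepsilon(u)$ is the symmetric gradient and $W$ satisfies **H1**–**H3** on symmetric matrices.

Only the step after (2.6) changes. Extend $u-g$ by zero. For small $h$, cover $S_h$ by boundedly overlapping balls of radius $2h$ centered on $\partial\Omega$. Each contains an exterior ball of radius $h$, so Korn's inequality gives
$$\int_{S_h}|\nabla(u-g)|^p\le c\int_{S_{2h}}|\varepsilon(u-g)|^p.$$
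By (2.6), the function $\Psi(h)=h^{-1}\int_{S_h}|\nabla u|^p$ satisfies $\Psi(h)\le c+c\Psi(2h)^{1/p}\le c'+\frac12\Psi(2h)$. It is therefore bounded.

### 2.5 Stress regularity in the scalar case

For a single Dirichlet equation, the critical boundary term is a tangential divergence up to terms of lower order. This gives a full derivative.

**Theorem 2.2** *In addition to the assumptions of Theorem 2.1, let $m=1$ and $\Gamma_N=\emptyset$. Then $\sigma\in W^{1,p'}(\Omega)$.*

*Proof* We first regularize. Let $W_\epsilon$ be the sum of $\epsilon(1+|A|^2)^{p/2}$ and the mollification of $W$ at scale $\epsilon$. These densities satisfy **H2** uniformly. By **H3**,
$$c^{-1}\epsilon(1+|A|)^{p-2}\,\mathrm{Id}\le D^2W_\epsilon(A)\le c(1+|A|)^{p-2}\,\mathrm{Id},\qquad|DW_\epsilon-DW|(A)\le c\epsilon(1+|A|)^{p-1}.$$
The corresponding minimizers $u_\epsilon$ are bounded in $W^{1,p}$. Solutions of scalar equations with this nondegenerate $p$-structure and smooth Dirichlet data are bounded and belong to $C^{1,\alpha}(\overline\Omega)$ [15, 16]. By Schauder theory, $u_\epsilon\in C^\infty(\overline\Omega)$.

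The two Euler–Lagrange equations give
$$\int_\Omega(DW(\nabla u_\epsilon)-\sigma)\cdot\nabla(u_\epsilon-u)=\int_\Omega(DW-DW_\epsilon)(\nabla u_\epsilon)\cdot\nabla(u_\epsilon-u)\to0 .$$
Hence $DW_\epsilon(\nabla u_\epsilon)\to\sigma$ in $L^{p'}$ by (2.1). It remains to prove a uniform $W^{1,p'}$ bound, and we drop the index $\epsilon$.

Let $\mathfrak n$ be the exterior normal, and let $\nabla_\Gamma$ and $\operatorname{div}_\Gamma$ be the tangential gradient and divergence. The divergence of $W(\nabla u)\nu-(\partial_\nu u)\sigma$ contains no second derivatives of $u$ and is bounded in $L^1$. Since $\nabla_\Gamma u=\nabla_\Gamma g$, we obtain
$$\int_{\partial\Omega}\sigma\cdot\nabla u-W(\nabla u)-\sigma\cdot\nabla_\Gamma g\le c.$$
By convexity and **H2**,
$$\sigma\cdot\nabla u-W(\nabla u)=W^*(\sigma)\ge c^{-1}|\sigma|^{p'}-c,\qquad \sigma\cdot\nabla u\ge c^{-1}|\nabla u|^p-c.$$
It follows that

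$$\int_{\partial\Omega}|\sigma|^{p'}+|\nabla u|^p\le c. \tag{2.9}$$

Put $\mathcal E=\sum_k\int_\Omega\partial_k\sigma\cdot\nabla\partial_ku$. The upper bound on $D^2W$ and Hölder's inequality give $\|\nabla\sigma\|_{p'}^2\le c\,\mathcal E$. On $\partial\Omega$ we have $\nabla(u-g)=\varphi\mathfrak n$ for a scalar function $\varphi$, and $(\partial_{\mathfrak n}\sigma)\cdot\mathfrak n=-f-\operatorname{div}_\Gamma\sigma$. Integration by parts yields

$$\mathcal E=\sum_k\int_\Omega\partial_k\sigma\cdot\nabla\partial_kg+\int_\Omega\nabla f\cdot\nabla(u-g)-\int_{\partial\Omega}\varphi\,(f+\operatorname{div}_\Gamma\sigma). \tag{2.10}$$

For $X\in\partial\Omega$ define
$$\Sigma(X,t)=DW(\nabla g(X)+t\mathfrak n(X)),\qquad Y=\varphi\sigma-\int_0^{\varphi}\Sigma(\cdot,t)\,dt .$$
Since $\sigma=\Sigma(\cdot,\varphi)$, the terms containing $\nabla_\Gamma\varphi$ cancel in $\operatorname{div}_\Gamma Y$. Thus
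$$\varphi\operatorname{div}_\Gamma\sigma=\operatorname{div}_\Gamma Y+\int_0^\varphi\operatorname{div}_\Gamma\Sigma(\cdot,t)\,dt .$$
We have $|\Sigma|+|\operatorname{div}_\Gamma\Sigma|\le c(1+|t|)^{p-1}$. The divergence theorem on the closed surface $\partial\Omega$ gives $|\int_{\partial\Omega}\operatorname{div}_\Gamma Y|\le c\int_{\partial\Omega}|Y|$.

The boundary integral in (2.10) is therefore at most $c\int_{\partial\Omega}(1+|\varphi|)^p$ in modulus, which is bounded by (2.9). We conclude that $\|\nabla\sigma\|_{p'}^2\le c(1+\|\nabla\sigma\|_{p'})$. □

## 3 Optimality of the exponent 3/4

**Theorem 3.1** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be any bounded smooth domain, and let $\frac34<\theta<1$. There exist $m=m(d,\theta)$, a quadratic polynomial $g:\mathbb R^d\to\mathbb R^m$ and a convex function $W$ with Lipschitz gradient such that*
$$\big|W(A)-|A|^2\big|\le c(1+|A|)$$
*and the following holds. The functional $\int_\Omega W(\nabla v)$ has a Lipschitz minimizer in $g+W^{1,2}_0(\Omega)$ whose stress satisfies*
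$$\sigma\notin\mathcal N^{\theta,2}(\Omega).$$
*In particular, $\sigma\notin W^{1,2}(\Omega)$. If $\theta>\frac56$, one can take $m=4d+5$.*

Such a density satisfies **H1**–**H3** with $p=2$. By [14, Lemma 2.2] it also satisfies the convexity inequality used in [14].

### 3.1 Prescribing the stress

A *triple* $(u,\sigma,w)$ consists of a $C^1$ map $u$, a matrix field $\sigma$ of the same size as $\nabla u$, and a scalar function $w$. For two points $X,\hat X$ and any function $a$ we write
$$a=a(X),\qquad\hat a=a(\hat X),\qquad\delta a=\hat a-a.$$
The *excess* of the triple is
$$D=\delta w-\sigma:\delta\nabla u .$$
If triples are joined by stacking the components of $u$ and the rows of $\sigma$ and adding the functions $w$, then their excesses add.

The next lemma is a form of the interpolation theorem for convex functions with Lipschitz gradient [4, 21]. We include the proof because we need the growth of $W$.

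**Lemma 3.1** *Let $(u,\sigma,w)$ be a triple on $\Omega$ with $\nabla u,\sigma,w$ bounded. Suppose that $D\ge\frac14|\delta\sigma|^2$ for all pairs of points. Then there is a convex $W$ with Lipschitz gradient such that $|W(A)-|A|^2|\le c(1+|A|)$ and $\sigma=DW(\nabla u)$.*

*Proof* Define
$$F(\tau)=\sup_{X\in\Omega}\Big\{\tau:\nabla u(X)-w(X)+\tfrac14|\tau-\sigma(X)|^2\Big\}.$$
The function $F(\tau)-\frac14|\tau|^2$ is convex and is $O(1+|\tau|)$. Hence the conjugate $W=F^*$ has a $2$-Lipschitz gradient and the stated growth.

The hypothesis says that for $\tau=\sigma(X)$ the supremum is attained at $X$. Therefore
$$F(\tau)\ge F(\sigma(X))+(\tau-\sigma(X)):\nabla u(X)\qquad\text{for all }\tau.$$
So $\nabla u(X)\in\partial F(\sigma(X))$, which means $\sigma(X)=DW(\nabla u(X))$. □

### 3.2 Boundary layers

Write $X=(x,X_d)$ with $x\in\mathbb R^{d-1}$. After a rigid motion, $\Omega$ coincides near $0\in\partial\Omega$ with $\{y>0\}$, where
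$$y=X_d-\phi(x),\qquad\phi\in C_c^\infty(\mathbb R^{d-1}),\qquad|\nabla\phi|\le1 .$$
Near $0$ we have $\rho\geq y/2$ in $\Omega$. For a ball $B\subset\mathbb R^{d-1}$ of radius $L$, put $Q(B)=\{x\in B,\ 0\le y\le L\}$. Fix $N\in\mathbb N$ such that

$$\theta_N:=\frac12+\frac1{4-2^{2-N}}<\theta . \tag{3.1}$$

This is possible because $\theta_N\downarrow\frac34$. Note that $\theta_2=\frac56$.

**Lemma 3.2** *There are a constant $C_0$ and a quadratic polynomial $g_0:\mathbb R^d\to\mathbb R^{2N(d+1)}$ with the following property. For every ball $B$ of radius $L\le\frac12$ and every $\epsilon>0$, there is a triple $(g_0+v,\sigma,w)$ on $\{y\ge0\}$ such that:*

(a) *$v=0$ on $\{y=0\}$, $|v|\le\epsilon$ and $|\nabla v|\le C_0$;*

(b) *$\sigma$ and $w$ are Lipschitz and vanish outside $Q(B)$, $|\sigma|+|w|\le\epsilon$, and $\operatorname{div}\sigma=0$;*

(c) *$D\ge|\delta\sigma|^2-\epsilon|\delta X|^2$ for all pairs of points;*

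(d) *for some $h\in(0,\epsilon)$ and $z=\frac h{10}e_d$,*
$$\int_{\{x\in B,\ h/4<y<h/2\}}|\triangle_z\sigma|^2\ge\epsilon^{-1}h^{2\theta}.$$

This lemma is proved in the appendix.

### 3.3 Proof of Theorem 3.1

Choose balls $B_j$ of radii $L_j\to0$ such that the sets $Q(3B_j)$ are disjoint and lie in a sufficiently small neighborhood of $0$. Let $(g_0+v_j,\sigma_j,w_j)$ be given by Lemma 3.2, with numbers $\epsilon_j\le L_j$ to be fixed. We extend $\sigma_j$ and $w_j$ by zero to $\Omega$.

Take smooth cutoffs $\alpha_j$ on $\overline\Omega$ which equal $1$ on $Q(2B_j)$, vanish outside $Q(3B_j)$ and satisfy $|\nabla\alpha_j|\le c/L_j$. Then
$$v=\sum_j\alpha_jv_j$$
is $C^1$ in $\Omega$ and vanishes on $\partial\Omega$. Its Lipschitz constant is bounded independently of the choice of the $\epsilon_j$.

Let $D_j$ be the excess of $(g_0+v,\sigma_j,w_j)$. We claim that for all $X,\hat X\in\Omega$

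$$D_j\ge|\delta\sigma_j|^2-c\,\epsilon_jL_j^{-2}|\delta X|^2, \tag{3.2}$$

with $c$ independent of $j$ and of the $\epsilon_j$. If both points lie in $Q(2B_j)$, this follows from (c). If neither lies in $Q(B_j)$, then $D_j$ and $\delta\sigma_j$ vanish. In the remaining case $|\delta X|\ge L_j/2$, while $|D_j|+|\delta\sigma_j|^2\le c\epsilon_j$ by (b). This proves (3.2). We now fix the $\epsilon_j$ so that $c\sum_j\epsilon_jL_j^{-2}\le1$.

The polynomial $q=|x|^2-(d-1)X_d^2$ is harmonic, and $|\delta\nabla q|\ge2|\delta X|$. Define
$$u=(q,\ g_0+v),\qquad\sigma=\Big(\nabla q,\ \sum_j\sigma_j\Big),\qquad w=\tfrac12|\nabla q|^2+\sum_jw_j .$$
For each pair of points, at most two of the $\delta\sigma_j$ are nonzero. Hence (3.2) gives
$$D\ge\tfrac12|\delta\nabla q|^2-|\delta X|^2+\sum_j|\delta\sigma_j|^2\ge\tfrac14|\delta\sigma|^2 .$$

Lemma 3.1 provides $W$ with $\sigma=DW(\nabla u)$. The sums are locally finite in $\Omega$, so $\operatorname{div}\sigma=0$. By convexity, $u$ is a minimizer for the boundary datum $g=(q,g_0)$. Here $m=2N(d+1)+1$.

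On the set of integration in (d) we have $\rho\ge h/8>|z|$. Thus the squared $\mathcal N^{\theta,2}$ seminorm of $\sigma$ is at least $\epsilon_j^{-1}$ for every $j$, and it is infinite. □

## 4 Nonconvex problems and perfect plasticity

### 4.1 Nonconvex examples

Let $W$ be continuous and satisfy the two-sided growth bound in **H2**. Suppose that its quasiconvex envelope equals its convex envelope $W^c$, and that $W^c$ satisfies **H1**–**H3**. Suppose also that $W$ is differentiable near $\{W=W^c\}$. By [14, Theorem 3.1 and Lemma 3.1], every minimizer $u$ of $I$ minimizes the convexified functional, and $DW(\nabla u)=DW^c(\nabla u)$. The results of Sect. 2 therefore apply.

The required inequalities for the following three densities are established in [14, Sect. 3.2].

**Corollary 4.1** *Consider the Dirichlet problem with smooth data on a bounded smooth domain. Let $\sigma$ be the stress of a minimizer of the original or the convexified functional.*

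1. *For the scalar two-well potential $|A-A_1|^2|A-A_2|^2$ we have $\sigma\in W^{1,4/3}(\Omega)$.*
2. *For the geometrically linear two-well potential with equal elasticity tensors and compatible wells we have $\sigma\in\mathcal N^{3/4,2}(\Omega)$.*
3. *For the special Ericksen–James energy [14, (3.6)] we have $\sigma\in\mathcal N^{3/4,4/3}(\Omega)$.*

The three assertions follow from Theorem 2.2, Remark 1 and Theorem 2.1, respectively.

### 4.2 The perfectly plastic Hencky model

Let $\tau^D$ denote the deviator of $\tau$, and let $\mathbb A\tau=\frac1{2\mu}\tau^D+\kappa(\operatorname{tr}\tau)\mathrm{Id}$ with $\mu,\kappa>0$. For a Dirichlet datum $g$ and no body force, the Hencky stress $\sigma_H$ is the unique minimizer of

$$\int_\Omega\tfrac12\mathbb A\tau:\tau-\tau:\varepsilon(g)\quad\text{among }\tau\in L^2(\Omega,\mathbb R^{d\times d}_{\rm sym})\text{ with }\operatorname{div}\tau=0,\ |\tau^D|\le\sqrt2. \tag{4.1}$$

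This model is not covered by **H2**. It is known that $\sigma_H\in W^{1,2}_{\rm loc}(\Omega)$, see [6, 19], and tangential derivatives have been estimated on balls and strips [8]. Seregin [19] showed that his interior method can fail at a nonconvex boundary. The global question on smooth domains is recorded in [14, Remark 3].

Here an explicit example suffices. For $d=2$ the stress below is Prandtl's field for a compressed layer [17]. Its square root behavior is familiar in rigid plasticity [1]. Our addition is to realize it in the elastoplastic problem (4.1) with smooth data.

**Proposition 4.1** *For all $d\ge2$ and $\mu,\kappa>0$ there are a bounded smooth convex domain $\Omega$ and $g\in C^\infty(\overline\Omega,\mathbb R^d)$ such that $\sigma_H\notin W^{1,2}(\Omega)$.*

*Proof* Write $X=(x,y)$. Let $\chi\ge0$ be a smooth convex function on $\mathbb R^{d-1}$ which vanishes exactly on the closed unit ball. Let $\psi$ be smooth and convex, with $\psi(y)=-y$ for $y\le\frac14$ and $\psi(1)>0$. The domain
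$$\Omega=\{\chi(x)^2+\psi(y)<0\}\subset\{0<y<1\}$$
is bounded, smooth and convex. Its boundary has a flat part in $\{y=0\}$. The function $\sqrt y$ is smooth on $\partial\Omega$, because it equals $\chi(x)$ where $y<\frac14$.

Put $\Pi=\mathrm{Id}-e_d\otimes e_d$ and $a(y)=\big(\frac{2d}{d-1}\,y(2-y)\big)^{1/2}$. Define
$$\sigma=x_1\mathrm{Id}+a(y)\Pi+(1-y)(e_1\otimes e_d+e_d\otimes e_1).$$
Then $\operatorname{div}\sigma=0$ and $|\sigma^D|^2=\frac{d-1}da^2+2(1-y)^2=2$.

Choose $M$ so large that $\Lambda=dM/a-\kappa d(d-1)$ is at least $\frac1{2\mu}$ on $(0,1)$. Set
$$u=\kappa d\big(x_1X-\tfrac12|X|^2e_1\big)+M\Pi X+\int_0^y\Big((d-1)(\kappa d\,a(t)-M)e_d+2(1-t)\Lambda(t)e_1\Big)dt .$$
Differentiation gives $\varepsilon(u)=\kappa(\operatorname{tr}\sigma)\mathrm{Id}+\Lambda\sigma^D$. The field $u$ is a smooth function of $(x,\sqrt y)$. Its trace therefore has a smooth extension $g$, and $u-g\in W_0^{1,3/2}(\Omega)$.

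Let $\tau$ be admissible in (4.1). Then $\nabla\operatorname{tr}\tau=-d\operatorname{div}\tau^D\in W^{-1,3}(\Omega)$. On a bounded Lipschitz domain, a distribution with gradient in $W^{-1,3}$ belongs to $L^3$ [2]. Hence $\tau\in L^3$ and $\int_\Omega(\tau-\sigma):\varepsilon(u-g)=0$. It follows that
$$\int_\Omega(\mathbb A\sigma-\varepsilon(g)):(\tau-\sigma)=\int_\Omega\Big(\Lambda-\frac1{2\mu}\Big)\sigma^D:(\sigma^D-\tau^D)\ge0 .$$
Thus $\sigma=\sigma_H$. Finally, $a'$ is comparable to $y^{-1/2}$ near $y=0$, so it is not in $L^2(\Omega)$. □

## A Appendix: Proof of Lemma 3.2

In Sects. A.1–A.3 the boundary is flat, so that $X=(x,y)$ with $y\geq0$. The curved boundary is treated in Sect. A.4.

### A.1 A single oscillation

Let $k\ge1$ and $\beta\in C_c^\infty(\mathbb R^{d-1})$ with $0\le\beta\le1$. Let $U(y)$ and $P(y)$ be $C^{1,1}$ functions, where $P$ has bounded support. Put
$$\omega=(\cos kx_1,\sin kx_1),\qquad\omega^\perp=(-\sin kx_1,\cos kx_1),\qquad b=\nabla\beta+(\partial_1\beta)e_1 .$$
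We define a triple with $d+1$ components by
$$u=\big(U\omega,\ \tfrac12x_1^2,\dots,\tfrac12x_{d-1}^2\big),\qquad w=\beta PU'.$$
The first two rows of its stress are

$$k^{-1}\beta P'\,\omega^\perp\otimes e_1+P\big(\beta\omega-k^{-1}\partial_1\beta\,\omega^\perp\big)\otimes e_d. \tag{A.1}$$

The row belonging to $\frac12x_i^2$ is

$$b_iPU'\,e_i+\partial_ib_i\Big(\int_y^\infty PU'\,dt\Big)e_d. \tag{A.2}$$

All rows are divergence free. The rows (A.2) serve to cancel the first order error which the cutoff $\beta$ causes in the excess. Since $\omega\cdot\omega^\perp=0$, we have

$$\partial_yu\cdot\sigma e_i=0\qquad\text{for }i<d. \tag{A.3}$$

Let $\vartheta=k\,\delta x_1$. Then $\omega\cdot\hat\omega=\omega^\perp\cdot\hat\omega^\perp=\cos\vartheta$ and $\omega^\perp\cdot\hat\omega=\sin\vartheta$. Substitution gives $D=\beta D^\circ+R$, where

$$\begin{aligned}D^\circ&=\hat P\hat U'+P'U-\cos\vartheta\,(P'\hat U+P\hat U')\\&=\hat U'\,\delta P-P'\,\delta U+(1-\cos\vartheta)(P'\hat U+P\hat U')\end{aligned} \tag{A.4}$$

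and

$$\begin{aligned}R={}&(\delta\beta-\nabla\beta\cdot\delta x)\hat P\hat U'+(\nabla\beta\cdot\delta x)\,\delta(PU')\\&+\partial_1\beta\,P\,\delta U'\,\frac{\sin\vartheta}k+\partial_1\beta\,PU'\Big(\frac{\sin\vartheta}k-\delta x_1\Big).\end{aligned} \tag{A.5}$$

### A.2 The scales

Let $G=M^{-2^N}$, where $M$ is a large integer. From now on, $c$ and the constants implicit in $\lesssim$ may depend on $d,N,L,\phi$. They do not depend on $G$ or on the points. For $0\le n\le N$ set
$$h_n=G^{2-2^{1-n}},\qquad k_n=(Gh_n)^{-1/2}.$$
Then $h_0=1$, $k_1=1/G$, and

$$h_{n+1}=G\sqrt{h_n},\qquad k_nh_{n+1}=\sqrt G,\qquad h_n\ge G^2,\qquad k_n\le k_1^2. \tag{A.6}$$

For a pair of points define
$$\gamma_n=1-\cos(k_n\delta x_1),\qquad\mu_n=\min\{1,|\delta y|/h_n\},\qquad E_n=|\delta X|^2+G\mu_n^2+G\sum_{j=0}^n\gamma_j .$$
For $n<N$ the ratio $k_{n+1}/k_n=(h_n/h_{n+1})^{1/2}$ is an integer. Since $|\sin jt|\le j|\sin t|$ for $j\in\mathbb N$, we obtain

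$$\frac{h_{n+1}}{h_n}\,\gamma_{n+1}\le\gamma_n. \tag{A.7}$$

Fix concentric balls $B=B^0\Supset B^1\Supset\dots\Supset B^N$, and put $Q_n=B^n\times[0,Lh_n]$.

We shall construct triples $T_n$ by joining $2n$ triples from Sect. A.1. In each of them, $\sigma$ and $w$ are multiplied by a positive constant independent of $G$. Let $\sigma_n$ be the stress of $T_n$, and let $\mathcal D_n$ be its excess plus $|\delta X|^2$. The required properties are

$$|\delta\sigma_n|^2+|\delta X|^2\lesssim\mathcal D_n\qquad\text{for all pairs}, \tag{A.8}$$

$$E_n\lesssim\mathcal D_n\qquad\text{if }X\in Q_n\text{ or }\hat X\in Q_n. \tag{A.9}$$

For $n=0$ we take the triple with no components. Then $\mathcal D_0=|\delta X|^2$, and (A.9) holds because $Gk_0^2=1$.

### A.3 The induction step

Suppose that $T_n$ is given and $n<N$. Write $H=h_n$ and $h=h_{n+1}$. For small $G$ we have $h\le LH/4$.

Choose $\beta\in C_c^\infty(B^n)$ with $0\le\beta\le1$ and $\beta=1$ near $\overline{B^{n+1}}$. Since $\beta\geq0$, we have $|\nabla\beta|^2\lesssim\beta$. Choose a smooth $\zeta_0$ with values in $[0,1]$ which equals $1$ on $[0,L/2]$, vanishes on $[L,\infty)$ and satisfies $|\zeta_0'|\le4/L$. Put
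$$s=(1-y/h)_+,\qquad\zeta=\zeta_0(y/H),\qquad\eta=\zeta_0'(y/H),\qquad\lambda=\hat s^2-s^2 .$$
We use two triples from Sect. A.1, both with the cutoff $\beta$:

$$\begin{array}{llll}\text{I}:&k=k_n,&U=h(1-s^2),&P=Gs^3,\\[2pt]\text{II}:&k=k_{n+1},&U=h(\zeta-s^3),&P=G\zeta.\end{array}$$

Triple I produces excess in the normal direction, and triple II in the tangential direction. In both cases $\sigma$ and $w$ vanish outside $Q_n$, and

$$U(0)=0,\qquad|U|\le h,\qquad k|U|\le1,\qquad|U'|\le4,\qquad0\le P\le G. \tag{A.10}$$

Set $J=G\beta\,(\lambda^2+\hat s^2\gamma_{n+1})$. We claim that for all pairs of points

$$D_{\rm I}+D_{\rm II}\ge J-cE_n,\qquad|\delta\sigma_{\rm I}|^2+|\delta\sigma_{\rm II}|^2\lesssim J+E_n. \tag{A.11}$$

*The main terms.* For triple I we have $U'=2s$ and $P'=-3Gs^2/h$. Thus
$$\hat U'\delta P-P'\delta U=G(\hat s-s)^2(2\hat s^2+4s\hat s+3s^2)\ge2G\lambda^2 .$$
Also $P'\hat U+P\hat U'\ge-3G$. By (A.4),

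$$D^\circ_{\rm I}\ge2G\lambda^2-3G\gamma_n. \tag{A.12}$$

For triple II we use that (A.4) is linear in $U$. The summand $h\zeta$ contributes
$$\frac{Gh}H\Big(\delta\zeta\,\delta\eta+\gamma_{n+1}(\eta\hat\zeta+\zeta\hat\eta)\Big).$$
This is $O(E_n)$ by (A.7) and the bound $|\delta\zeta|+|\delta\eta|\lesssim\mu_n$.

We have $\zeta=1$ and $\eta=0$ wherever $s\ne0$. So the summand $-hs^3$ contributes
$$3G\hat s^2(1-\zeta\cos\vartheta)+\frac{Gh}H\,\eta\,\hat s^3\cos\vartheta .$$
Here $1-\zeta\cos\vartheta\ge\frac12\gamma_{n+1}$. The last term vanishes unless $y\ge LH/2$ and $\hat y\le LH/4$. In that case $\mu_n\gtrsim1$, so this term is also $O(E_n)$. Hence

$$D^\circ_{\rm II}\ge\tfrac32G\hat s^2\gamma_{n+1}-cE_n. \tag{A.13}$$

*The remainders.* The first term in (A.5) is $O(|\delta x|^2)$. For both triples,
$$|\delta(PU')|+|P\,\delta U'|\lesssim G(|\lambda|+\mu_n).$$
For I this follows from $|\delta(s^4)|\le2|\lambda|$ and $s^3|\delta s|\le|\lambda|$. For II it follows from $U'=3s^2+\frac hH\eta$. The second and third terms in (A.5) are therefore together bounded by
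$$c\sqrt\beta\,|\delta x|\,G(|\lambda|+\mu_n)\le\tfrac12G\beta\lambda^2+cE_n .$$

The fourth term is bounded by $cG\min\{k|\delta x_1|^2,|\delta x_1|\}$. We distinguish three cases.

* If $n=0$, it is $O(|\delta x|^2)$ because $Gk\le1$.
* If $|\delta x_1|\ge G$, it is again $O(|\delta x|^2)$.
* If $n\ge1$ and $|\delta x_1|<G=1/k_1$, then $k|\delta x_1|^2\le k_1^2|\delta x_1|^2\lesssim\gamma_1$. So it is $O(G\gamma_1)$.

In each case the fourth term is $O(E_n)$. Thus $|R_{\rm I}|+|R_{\rm II}|\le G\beta\lambda^2+cE_n$. Together with (A.12) and (A.13), this proves the first inequality in (A.11).

*The stresses.* The second summand in (A.2) has size and Lipschitz constant $O(G)$. Every other term in an entry of (A.1) or (A.2) has the form $\pm a(x)F(y)o(x_1)$, where
$$a\in\{\beta,\partial_1\beta,b_i\},\qquad F\in\{k^{-1}P',\ P,\ k^{-1}P,\ PU'\},\qquad o\in\{1,\cos kx_1,\sin kx_1\}.$$
For triple I we have $k^{-1}P'=-3\sqrt G\,s^2$. Hence
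$$\sup F^2\lesssim G,\qquad|\delta F|^2\lesssim G\lambda^2.$$
For triple II, (A.6) gives
$$\sup F^2\lesssim G^2+\frac{G^3h}{H^2}\lesssim\frac{Gh}H,\qquad|\delta F|^2\lesssim G(\lambda^2+\mu_n^2).$$
Since $a^2\lesssim\beta$, in both cases
$$|\delta(aFo)|^2\lesssim|\delta x|^2+\beta|\delta F|^2+(1-\cos\vartheta)\sup F^2\lesssim J+E_n .$$
For triple II the last step uses (A.7). This completes the proof of (A.11). It also shows that $|\sigma|+|w|\lesssim\sqrt G$ for both triples.

*Definition of $T_{n+1}$.* Multiply $\sigma$ and $w$ in triples I and II by $\kappa_n>0$, and join both triples to $T_n$.

If neither point lies in $Q_n$, the new triples contribute nothing to the excess or to $\delta\sigma$. If one of the points lies in $Q_n$, then (A.9) and (A.11) give

$$\mathcal D_{n+1}\ge\tfrac12\mathcal D_n+\kappa_nJ \tag{A.14}$$

for a sufficiently small $\kappa_n$ independent of $G$. Now (A.8) for $n+1$ follows from (A.8), (A.9), (A.11) and (A.14).

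To prove (A.9) for $n+1$, let one of the points lie in $Q_{n+1}\subset Q_n$. If $\beta(x)\ne1$, then $\hat X\in Q_{n+1}$ and $|\delta x|\gtrsim1$. In this case $E_{n+1}\lesssim|\delta X|^2$.

Suppose that $\beta(x)=1$. Since $L\le\frac12$, we have $\max\{s,\hat s\}\ge\frac12$. This implies
$$|\lambda|\ge\tfrac14\mu_{n+1},\qquad\hat s^2+|\lambda|\ge\tfrac14 .$$
Consequently $G(\mu_{n+1}^2+\gamma_{n+1})\lesssim J$, and so $E_{n+1}\lesssim E_n+J\lesssim\mathcal D_{n+1}$. This completes the induction.

### A.4 The curved boundary

Let $(u,\sigma,w)=T_N$, with excess $D$. Put $\Phi(X)=(x,X_d-\phi(x))$, and regard $\nabla\phi$ as a vector in $\mathbb R^{d-1}\times\{0\}$. Then $\nabla\Phi=\mathrm{Id}-e_d\otimes\nabla\phi$ and $\det\nabla\Phi=1$. Define
$$\tilde u=u\circ\Phi,\qquad\tilde w=w\circ\Phi,\qquad\tilde\sigma=(\sigma\circ\Phi)(\mathrm{Id}+\nabla\phi\otimes e_d).$$
The field $\tilde\sigma$ is the Piola transform of $\sigma$, so it is divergence free. Evaluating the flat quantities at the image points, we find
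$$\tilde D=D+\partial_y\hat u\cdot\sigma\,\delta\nabla\phi=D-\partial_y\hat u\cdot(\delta\sigma)\,\delta\nabla\phi .$$
The second equality uses (A.3) at $\hat X$. Thus $|\tilde D-D|\lesssim|\delta\sigma||\delta X|$. We also have $|\delta\tilde\sigma|\lesssim|\delta\sigma|+|\delta X|$. By (A.8) and Young's inequality,
$$\tilde D\ge c^{-1}|\delta\tilde\sigma|^2-c|\delta X|^2 .$$
Multiplying $\tilde\sigma$ and $\tilde w$ by $\min\{1,\epsilon\}/c$ gives (c). This factor does not depend on $G$.

Write $\tilde u=g_0+v$, where $g_0$ collects the components $\frac12x_i^2$ and $v$ collects the components $U\omega$. By (A.10), $|v|\lesssim G$ and $|\nabla v|\le C_0$, where $C_0$ depends only on $N$. Since also $|\tilde\sigma|+|\tilde w|\lesssim\sqrt G$, properties (a) and (b) hold for small $G$.

Finally, let $h=h_N$ and consider triple I of the last step. The first column of its block (A.1) in $\tilde\sigma$ is a nonzero multiple, independent of $G$, of
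$$\sqrt G\,\beta\,(1-y/h)_+^2\,\omega^\perp .$$
Since $\beta=1$ on $B^N$, the integral in (d) is at least
$$c_\epsilon\,Gh=c_\epsilon\,h^{2\theta_N},$$
with $c_\epsilon>0$ independent of $G$. By (3.1), this exceeds $\epsilon^{-1}h^{2\theta}$ when $G$ is small enough. □

## References

1. Alexandrov, S., Richmond, O.: Singular plastic flow fields near surfaces of maximum friction stress. Int. J. Non-Linear Mech. **36**, 1–11 (2001)
2. Amrouche, C., Girault, V.: Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension. Czechoslovak Math. J. **44**, 109–140 (1994)
3. Antonini, C.A., Cianchi, A., Ciraolo, G., Farina, A., Maz'ya, V.: Global second-order estimates in anisotropic elliptic problems. arXiv:2307.03052
4. Azagra, D., Mudarra, C.: Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. Proc. Lond. Math. Soc. **114**, 133–158 (2017)
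5. Behn, L., Diening, L.: Global regularity for nonlinear systems with symmetric gradients. arXiv:2310.17310
6. Bensoussan, A., Frehse, J.: Asymptotic behaviour of Norton–Hoff's law in plasticity theory and $H^1$ regularity. In: Boundary Value Problems for Partial Differential Equations and Applications, pp. 3–25. Masson, Paris (1993)
7. Berselli, L.C., Růžička, M.: Global regularity for systems with $p$-structure depending on the symmetric gradient. arXiv:1712.02649
8. Bulíček, M., Frehse, J., Málek, J.: On boundary regularity for the stress in problems of linearized elasto-plasticity. Int. J. Adv. Eng. Sci. Appl. Math. **1**, 141–156 (2009)
9. Bulíček, M., Frehse, J., Specovius-Neugebauer, M.: Regularity results for two standard models in elasto-perfect-plasticity theory with hardening. J. Convex Anal. **28**, 395–428 (2021)
10. Carstensen, C., Müller, S.: Local stress regularity in scalar nonconvex variational problems. SIAM J. Math. Anal. **34**, 495–509 (2002)
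11. Cianchi, A., Maz'ya, V.: Second-order two-sided estimates in nonlinear elliptic problems. Arch. Ration. Mech. Anal. **229**, 569–599 (2018)
12. Ebmeyer, C., Frehse, J.: Mixed boundary value problems for nonlinear elliptic equations in multidimensional non-smooth domains. Math. Nachr. **203**, 47–74 (1999)
13. Irving, C., Koch, L.: Boundary regularity results for minimisers of convex functionals with $(p,q)$-growth. arXiv:2212.14723
14. Knees, D.: Global stress regularity of convex and some nonconvex variational problems. Ann. Mat. Pura Appl., DOI 10.1007/s10231-006-0039-5
15. Ladyzhenskaya, O.A., Ural'tseva, N.N.: Linear and Quasilinear Elliptic Equations. Academic Press, New York (1968)
16. Lieberman, G.M.: Boundary regularity for solutions of degenerate elliptic equations. Nonlinear Anal. **12**, 1203–1219 (1988)
17. Prandtl, L.: Anwendungsbeispiele zu einem Henckyschen Satz über das plastische Gleichgewicht. Z. Angew. Math. Mech. **3**, 401–406 (1923)
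18. Savaré, G.: Regularity results for elliptic equations in Lipschitz domains. J. Funct. Anal. **152**, 176–201 (1998)
19. Seregin, G.A.: Remarks on regularity up to the boundary for solutions to variational problems in plasticity theory. J. Math. Sci. **93**, 779–783 (1999)
20. Šverák, V., Yan, X.: A singular minimizer of a smooth strongly convex functional in three dimensions. Calc. Var. Partial Differ. Equ. **10**, 213–221 (2000)
21. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
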